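# The Best Possible Rate for Feasible Direction Methods with a Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

This note determines how fast a method of feasible directions can converge if, like the scheme of Blum and Oettli [1], it looks only at the constraints that are binding up to a fixed tolerance $\alpha$. We treat convex programs in Hilbert space with finitely or infinitely many constraints, each with Lipschitz constant $G$, and with a solution within distance $D$ of the feasible starting point. We grant the method the most informative convex approximations, namely the functions themselves. The smallest relative error that can be guaranteed after $k$ steps, independently of the dimension, then lies between $\frac38q_k$ and $q_k$, where

$$q_k=\Big(1-\frac{\alpha\sqrt k}{GD}\Big)_+^{\,k}.$$

The lower bound holds for methods with unlimited memory and computing power, already for affine data. The upper bound is attained by keeping the line search of [1] and changing the direction-finding problem to one that uses the optimal value. A variant that searches along an arc does without this value, at the price of one step and a factor $\frac12(GD/\alpha)^2$. Neither scheme needs Slater's assumption or strong convexity.

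Tolerances of this kind go back to Zoutendijk [2]. Under Slater's assumption and quadratic bounds on the approximation errors, [1] proves the rate $O(1/k)$, and a linear rate for strongly convex approximations; compare [3]. The closest later work concerns minimization over small balls, since the nearly binding constraints determine the program within distance $\alpha/G$ of the iterate. Put $B=GD/\alpha$. Repeated minimization over such balls converges linearly and ends after $\lceil B^2\rceil$ steps [4, Theorem 8.1]. For smooth unconstrained problems, Carmon et al. [5] reach accuracy $\varepsilon$ with about $B^{2/3}\log^2(1/\varepsilon)$ ball minimizations. They also prove a lower bound of order $B^{2/3}$ for ball oracles, which does not grow as $\varepsilon\to0$. Neither result of [5] applies directly here, because their centres need not be feasible, while a method in our sense sees each revealed constraint on its whole domain. We shall obtain the step number $(B\ln(1/\varepsilon))^{2/3}$, with leading constant 1, in the range $1\ll\ln(1/\varepsilon)\ll B^2$. We also show that the count $\lceil B^2\rceil$ cannot be lowered by a single step.

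The program to be solved is

$$\min\{F(x)\mid x\in C,\ f(t,x)\le0\ \ \forall t\in T\}.\tag{P}$$

Here $C$ is a closed bounded convex subset of a real Hilbert space and $T$ is a compact metric space. The functions $F$ and $f$ are continuous, and convex in $x$, and $|f(t,x)-f(t,y)|\le G|x-y|$ on $C$. We write $S$ for the admissible domain and $\hat F$ for the optimal value. A point $x^0\in S$ is given, and some optimal $\hat x$ satisfies $|\hat x-x^0|\le D$. Fix $\alpha>0$. For $x^k\in S$ put

$$T^k=\{t\in T\mid f(t,x^k)\ge-\alpha\},\qquad P^k=\{\xi\in C\mid f(t,\xi)\le0\ \ \forall t\in T^k\},\qquad \delta_k=F(x^k)-\hat F.$$

A *feasible method* knows $C,F,x^0,\alpha$, and may also know $T,G,D,\hat F$. At $x^k$ it receives $T^k$ and the functions $f(t,\cdot)$, $t\in T^k$. Using everything received so far, it names a compact set $K^k\subset C$ containing one of $x^0,\dots,x^k$. It is told $K^k\cap S$ and selects $x^{k+1}$ from this set. We speak of a *line method* if each $K^k$ is a segment issuing from one of $x^0,\dots,x^k$. Methods are deterministic unless the contrary is said.

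The scheme of [1] is a line method, whichever approximations it forms from $F$ and the individual functions $f(t,\cdot)$. Exact approximations do not make it superlinear: for $C=[-1,1]$, $F(x)=x$, the single constraint $-x\le0$ and $0<x^0\le\min\{\alpha,1\}$, it gives $x^{k+1}=x^k/2$.

We begin with the examples. Fix $k\ge1$, $\ell>0$ and $0<c<1$, let $s=\sqrt{1-c^2}$, and put

$$(c_j,s_j,\ell_j)=(c,s,\ell)\quad(1\le j<k),\qquad (c_k,s_k,\ell_k)=\big(\sqrt c,\ \sqrt{1-c},\ \tfrac12\ell\sqrt c\big).$$

Given orthonormal vectors $u_0,\dots,u_k$, define unit vectors by successive plane rotations:

$$e_0=u_0,\qquad e_j=c_je_{j-1}+s_ju_j,\qquad n_j=s_je_{j-1}-c_ju_j .$$

Finally let

$$\hat x=\ell u_0+\sum_{j=1}^ks_j\ell_ju_j,\qquad h_j(x)=\langle e_j,\hat x-x\rangle,\qquad g_j(x)=\langle n_j,x-\hat x\rangle,\qquad \rho=\ell s(1-c).$$

The function $h_0(x)=\ell-\langle u_0,x\rangle$ will be the objective, and the $g_j$ will give the constraints. Observe that $g_j$ depends only on $u_0,\dots,u_j$.

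**Lemma 1:** *Let $z\ge0$ and $1\le m\le k$. Suppose that $x$ is orthogonal to $u_m,\dots,u_k$ and that $g_j(x)\le z$ for $j\le m$. Then*

$$\text{(a)}\quad g_j(x)\le z-\rho\ \ \text{ for } j>m,\qquad\qquad\text{(b)}\quad h_0(x)+\frac{3z}{\sqrt{1-c}}\ge\tfrac12\ell c^k .$$

*Moreover $g_j(0)\le-\rho$ for all $j$.*

Proof: If $x\perp u_j$, then $\langle u_j,\hat x-x\rangle=s_j\ell_j$, and the definitions give

$$g_j(x)=s_j\big(c_j\ell_j-h_{j-1}(x)\big),\qquad h_j(x)=\ell_j-\frac{c_j}{s_j}\,g_j(x).\tag{1}$$

For every $j$ we have $s_j\le s$ and $s_j(\ell-c_j\ell_j)\ge\rho$. The second relation is an equality for $j<k$, and for $j=k$ it follows from $\sqrt{1-c}\,(1-c/2)\ge1-c$.

Let $m\le j<k$ and $g_j(x)\le z$. By (1), $h_j(x)\ge\ell-cz/s$, and so

$$g_{j+1}(x)\le-\rho+s_{j+1}cz/s\le z-\rho .$$

Induction proves (a). Since $h_0(0)=\ell$, (1) gives $g_1(0)\le-\rho$, and the last assertion follows from (a) with $m=1$, $z=0$.

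We now know that $g_j(x)\le z$ for all $j$. From (1) with $j=k$ we get $h_{k-1}(x)\ge\frac12\ell c-z/\sqrt{1-c}$. The identity $e_{j-1}=c_je_j+s_jn_j$ gives

$$h_{j-1}(x)=c\,h_j(x)-s\,g_j(x)\ge c\,h_j(x)-sz\qquad(1\le j<k).$$

Hence $h_0(x)\ge c^{k-1}h_{k-1}(x)-sz/(1-c)$. As $s/(1-c)\le\sqrt2/\sqrt{1-c}$, (b) follows. q.e.d.

Following Nemirovski and Yudin [6], we choose the vectors $u_j$ only after the method has committed itself.

**Theorem 1:** *Let $1\le k<B^2$. For every line method there is a program (P) in $\mathbb R^{2k+1}$, with affine objective and $k$ affine constraints, on which*

$$\delta_k\ge\tfrac38\,q_k\,\delta_0>0 .$$

*For an arbitrary feasible method there is such a program in the sequence space $l^2$. In $l^2$ the estimate also holds for randomized methods, with any prescribed probability less than 1.*

Proof: For given $c$ determine $\ell$ by

$$|\hat x|^2=\ell^2\big(1+(k-1)s^2+\tfrac14c(1-c)\big)=D^2.\tag{2}$$

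Then

$$\rho=\frac{D(1-c)}{\sqrt{k+E}},\qquad E=\frac{c(1+3c)}{4(1-c^2)}.\tag{3}$$

As $c$ runs from 0 to 1, $\rho$ decreases strictly from $D/\sqrt k$ to 0. Since $k<B^2$, there is a value of $c$ with $G\rho=\alpha$. For this value

$$1-\frac{\sqrt k}{B}=1-\frac{1-c}{\sqrt{1+E/k}}\le c+\frac{(1-c)E}{2k}\le c\Big(1+\frac1{4k}\Big),$$

so that $q_k\le e^{1/4}c^k$. Because $\frac12e^{-1/4}>\frac38$, a slightly smaller $c$ satisfies

$$G\rho>\alpha,\qquad \tfrac12c^k>\tfrac38q_k.\tag{4}$$

Fix this $c$ and a unit vector $u_0$, and take

$$x^0=0,\qquad F=h_0,\qquad C=\{x\mid |x|\le D,\ h_0(x)\ge0\},\qquad T=\{1,\dots,k\},\qquad f(j,\cdot)=Gg_j .$$

However $u_1,\dots,u_k$ are chosen, $\hat x$ is optimal, $\hat F=0$ and $\delta_0=\ell$. By Lemma 1 and (4), $x^0\in S$ and $T^0=\emptyset$.

Consider a line method. Suppose that $u_0,\dots,u_i$ have been chosen, $i<k$, and that the method names $K^i$. The segments $K^0,\dots,K^i$ lie in the span of their $i+1$ far end points. Hence $\mathbb R^{2k+1}$ contains a unit vector $u_{i+1}$ orthogonal to them and to $u_0,\dots,u_i$. We report $K^i\cap S$, and afterwards the data at $x^{i+1}$, as though only the constraints $1,\dots,i+1$ were present.

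These reports are correct for the final program. Indeed, every $x\in K^i$ is orthogonal to $u_{i+1},\dots,u_k$. If it satisfies the first $i+1$ constraints, then Lemma 1(a) with $z=0$ gives $f(j,x)<-\alpha$ for all the others. Lemma 1(b), applied to $x^k\in K^{k-1}\cap S$, now yields $\delta_k\ge\frac12c^k\delta_0$, and (4) proves the first assertion.

In $l^2$ we take the $u_j$ to be distinct coordinate vectors. Let $\eta>0$. The coordinates tend to zero uniformly on a compact set, so we can arrange

$$|\langle u_{i+1},x\rangle|\le\eta/\sqrt k\qquad\forall x\in K^0\cup\dots\cup K^i.\tag{5}$$

Every $x\in K^i$ is then within distance $\eta$ of a point $x'$ orthogonal to $u_{i+1},\dots,u_k$. If $x$ satisfies the first $i+1$ constraints, Lemma 1 applies to $x'$ with $z=\eta$. This gives

$$g_j(x)\le2\eta-\rho\quad(j>i+1),\qquad F(x)\ge\tfrac12\ell c^k-\eta-\frac{3\eta}{\sqrt{1-c}} .$$

The inequalities (4) are strict, so the argument goes through for small $\eta$.

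For a randomized method, break off the construction of a run when (5) fails. The distribution of $K^0,\dots,K^i$ depends only on $u_0,\dots,u_i$. A fixed coordinate vector $u_{i+1}$ of sufficiently high index therefore makes the probability of failure at stage $i$ as small as we wish. A run without failure is the true run on the final program. q.e.d.

We turn to a line method that attains this rate.

*Scheme A.* Put $\xi^{-1}=x^0$. Given $x^k\in S$, let $\xi^k$ solve

$$\min\{\,|\xi-\xi^{k-1}|\ \mid\ \xi\in P^k,\ F(\xi)\le\hat F\,\},\tag{6}$$

and set

$$x^{k+1}=x^k+\lambda_k(\xi^k-x^k),\tag{7}$$

with the largest $\lambda_k\in[0,1]$ for which $x^{k+1}\in S$. If $\lambda_k=1$, then $x^{k+1}$ is optimal and we remain there.

Since $F(\xi^k)\le\hat F$, the point $x^{k+1}$ minimizes $F$ on $[x^k,\xi^k]\cap S$. Thus (7) is the exact line search of [1], and the only memory added is the point $\xi^{k-1}$. Projection onto a known level is due to Polyak [7]. Its combination with a second, averaged sequence is familiar from Lan's accelerated level methods [8]. In Scheme A the averaging weights are dictated by the boundary of $S$, and we have to show that they are large.

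Call step $j$ *blocked* if some $t\in T$ satisfies

$$f(t,x^j)\le-\alpha,\qquad f(t,x^{j+1})=0.\tag{8}$$

This is the case whenever $x^{j+1}\in S$ is a limit of points of $P^j\setminus S$. For each of these points violates a constraint with index outside $T^j$, and a cluster point of the indices satisfies (8).

**Lemma 2:** *Let $x^0,\dots,x^k\in S$. Suppose that the steps $j=0,\dots,k-1$ are blocked and have the form (7), with $\xi^j\in P^j$ and $0\le\lambda_j\le1$. Put*

$$R^2=|\xi^0-x^0|^2+\sum_{j=1}^{k-1}|\xi^j-\xi^{j-1}|^2 .$$

*Then*

$$\frac1k\sum_{j=0}^{k-1}\lambda_j\ \ge\ \frac{\alpha\sqrt k}{GR}.$$

Proof: Write $d_j=\xi^j-x^j$ and $r=\alpha/G$, and take $t$ from (8). The function $f(t,\cdot)$ has the convex $G$-Lipschitz extension $\inf_{y\in C}\{f(t,y)+G|\cdot-y|\}$. It therefore has a subgradient $v$ at $x^{j+1}$ with $|v|\le G$. By (8), $\lambda_j\langle v,d_j\rangle\ge\alpha$. In particular $\lambda_j>0$, $d_j\ne0$, and

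$$r/\lambda_j\le|d_j|.\tag{9}$$

Let $j\le k-2$. Since $t\in T^{j+1}$ and $\xi^{j+1}\in P^{j+1}$, we have $\langle v,d_{j+1}\rangle\le f(t,\xi^{j+1})\le0$. Consequently

$$r/\lambda_j\le|d_j-\beta d_{j+1}|\qquad\forall\beta\ge0 .$$

Choose $\beta=(1-\lambda_j)|d_j|^2/|d_{j+1}|^2$. Expanding the squares shows that

$$|d_j-\beta d_{j+1}|=\frac{|d_j|}{|d_{j+1}|}\,\big|d_{j+1}-(1-\lambda_j)d_j\big| .$$

By (7), $d_{j+1}-(1-\lambda_j)d_j=\xi^{j+1}-\xi^j$. Hence

$$\frac r{\lambda_j}\le\frac{|d_j|}{|d_{j+1}|}\,|\xi^{j+1}-\xi^j|.\tag{10}$$

Multiply (10) for $j=0,\dots,k-2$ and (9) for $j=k-1$. The quotients cancel, and the inequality between the geometric and arithmetic means gives

$$\prod_{j=0}^{k-1}\frac r{\lambda_j}\le|d_0|\prod_{j=1}^{k-1}|\xi^j-\xi^{j-1}|\le\Big(\frac R{\sqrt k}\Big)^k .$$

So the geometric mean of the $\lambda_j$, and with it their arithmetic mean, is at least $r\sqrt k/R$. q.e.d.

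**Theorem 2:** *On every program (P), Scheme A, which uses $\hat F$, satisfies $\delta_k\le q_k\delta_0$ for all $k\ge1$.*

Proof: We may assume $\lambda_0,\dots,\lambda_{k-1}<1$. These steps are blocked, because $[x^j,\xi^j]\subset P^j$. The closed convex set in (6) contains $\hat x$, so that

$$|\xi^j-\xi^{j-1}|^2+|\xi^j-\hat x|^2\le|\xi^{j-1}-\hat x|^2.\tag{11}$$

Summation gives $R\le D$. By Lemma 2 the mean $\bar\lambda$ of the $\lambda_j$ is at least $\sqrt k/B$. Convexity and $F(\xi^j)\le\hat F$ give $\delta_{j+1}\le(1-\lambda_j)\delta_j$. Therefore

$$\delta_k\le\delta_0\prod_{j=0}^{k-1}(1-\lambda_j)\le(1-\bar\lambda)^k\delta_0\le q_k\delta_0 .$$

q.e.d.

Let $N(\varepsilon)$ be the least $k$ for which some feasible method, given $\hat F$, guarantees $\delta_k\le\varepsilon\delta_0$ on all programs (P) with constants $G,D$. The sequence $q_k$ is nonincreasing, and $\ln(1/q_k)=(1+o(1))k^{3/2}/B$ for $k=o(B^2)$. Theorems 1 and 2 thus give the

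**Corollary:** *$N(0)=\lceil B^2\rceil$. If $\varepsilon\to0$ and $B^{-2}\ln(1/\varepsilon)\to0$, then*

$$N(\varepsilon)=(1+o(1))\big(B\ln(1/\varepsilon)\big)^{2/3}.$$

Next we dispense with $\hat F$. We replace the projection by a proximal step whose parameter is determined together with the new iterate. A coupling of this kind is used by Monteiro and Svaiter [9] and in [5].

*Scheme B.* Put $\xi^{-1}=x^0$ and $A_0=0$. Given $x^k\in S$, define for $a>0$

$$\xi(a)=\arg\min\{aF(\xi)+\tfrac12|\xi-\xi^{k-1}|^2\mid\xi\in P^k\},\qquad x(a)=\frac{A_kx^k+a\,\xi(a)}{A_k+a}.$$

By standard properties of the proximal map, $\xi(a)$ is continuous and converges, as $a\to\infty$, to a minimizer of $F$ on $P^k$. Also $x(a)\to x^k$ as $a\to0$. For $A_k>0$ this holds because $C$ is bounded, and for $k=0$ because $x^0\in P^0$. Thus $x(a)$, $0\le a\le\infty$, is a compact arc in $P^k$ issuing from $x^k$, which we take as $K^k$.

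If the arc lies in $S$, its end point is optimal, and we move there and remain. Otherwise let $a_k=\inf\{a\mid x(a)\notin S\}$ and $x^{k+1}=x(a_k)$. This step is blocked, so $a_k>0$. Put $\xi^k=\xi(a_k)$ and $A_{k+1}=A_k+a_k$. Then (7) holds with $\lambda_k=a_k/A_{k+1}$.

**Theorem 3:** *Scheme B uses none of $\hat F,G,D$. On every program (P) it satisfies $\delta_{k+1}\le\frac12B^2q_k\delta_0$ for $k\ge1$, and $\delta_k=0$ for $k\ge B^2$.*

Proof: Let $k\ge0$ and $\delta_{k+1}>0$, so that the steps $0,\dots,k$ are blocked. Strong convexity of the subproblem gives, for all $x\in P^j$,

$$2a_j\big(F(\xi^j)-F(x)\big)+|\xi^j-\xi^{j-1}|^2+|\xi^j-x|^2\le|\xi^{j-1}-x|^2.\tag{12}$$

Convexity of $F$ gives $A_{j+1}\delta_{j+1}\le A_j\delta_j+a_j(F(\xi^j)-\hat F)$. Taking $x=\hat x$ in (12) and summing, we find

$$2A_{k+1}\delta_{k+1}+\sum_{j=0}^k|\xi^j-\xi^{j-1}|^2\le D^2.\tag{13}$$

Lemma 2 applies to the steps $0,\dots,k$ with $R<D$. As $\lambda_j\le1$, it yields $k+1<B^2$, which proves the second assertion.

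Now let $k\ge1$. Since $A_0=0$, we have $x^1=\xi^0$. From (12) with $j=0$, $x=x^0$, and from (8), we get

$$A_1\delta_0\ge a_0\big(F(x^0)-F(x^1)\big)\ge|x^1-x^0|^2\ge\alpha^2/G^2 .$$

Because $\xi^1-x^1=\xi^1-\xi^0$, Lemma 2 also applies to the steps $1,\dots,k$ with $R\le D$. As in the preceding proof,

$$A_1/A_{k+1}=\prod_{j=1}^k(1-\lambda_j)\le q_k .$$

With (13) this gives $\delta_{k+1}\le D^2/(2A_{k+1})\le\frac12B^2q_k\delta_0$. q.e.d.

The examples of Theorem 1 satisfy Slater's assumption, but their margin at $x^0$ is only about $\alpha$. To see what a larger margin can achieve, let us finally impose

$$f(t,x^0)\le-\sigma\quad\forall t\in T,\qquad\text{where } 0<\sigma<GD.\tag{14}$$

We now admit $\alpha=0$ as well. Searching from a fixed interior point is the idea of Veinott's supporting hyperplane method [10], and rates of order $1/\sqrt k$ for such searches are known from Renegar [11].

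**Theorem 4:** *Let $\alpha\ge0$.*

*(a) For $m,k\ge1$ there is a line method, using $\hat F$, which on every program (P) with (14) achieves*

$$\delta_{m+k}\le\Big(1+\frac{\sigma\sqrt m}{GD}\Big)^{-1}\Big(1-\frac{\alpha\sqrt k}{GD}\Big)_+^k\,\delta_0 .$$

*(b) Let $k\ge2$ and $\alpha\sqrt k<GD-\sigma$. For every line method there is a program (P) in $\mathbb R^{2k+2}$, with affine objective and constraints and with (14), on which*

$$\delta_k\ge\frac1{11}\Big(1+\frac{6\sigma\sqrt k}{GD-\sigma}\Big)^{-1}\Big(1-\frac{\alpha\sqrt k}{GD-\sigma}\Big)^k\,\delta_0>0 .$$

Proof: (a) In the first $m$ steps determine $\xi^j$ by (6), but search from $x^0$. That is, take $x^{j+1}=x^0+\lambda_j(\xi^j-x^0)$ with the largest feasible $\lambda_j\le1$. We may assume all $\lambda_j<1$. Then $f(t,x^{j+1})=0$ for some $t$, and this $t$ belongs to $T^{j+1}$. By convexity and (14),

$$G|\xi^{j+1}-\xi^j|\ge f(t,\xi^j)\ge\sigma(1-\lambda_j)/\lambda_j ,$$

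where $\xi^m$ is also defined by (6). According to (11), $|\xi^{j+1}-\xi^j|\le D/\sqrt m$ for some $0\le j<m$. For this $j$,

$$\delta_{j+1}\le(1-\lambda_j)\delta_0\le\Big(1+\frac{\sigma\sqrt m}{GD}\Big)^{-1}\delta_0 .$$

Again by (11), all the points $x^j$ lie within distance $D$ of $\hat x$. Start Scheme A afresh from the best of them and apply Theorem 2. For $\alpha=0$ simply keep that point.

(b) Put

$$\kappa=\frac{\sigma}{GD},\qquad G'=G\sqrt{1-\kappa},\qquad D'=D\sqrt{1-\kappa},\qquad \alpha'=\max\{\alpha,\ G'D'k^{-3/2}\}.$$

Then $G'D'=GD-\sigma>\alpha'\sqrt k$. Choose $c$, $\ell$ and $C$ as in the proof of Theorem 1, for the constants $G',D',\alpha'$. Since $(1-1/k)^k\ge\frac14$, (4) gives

$$\tfrac12c^k\ge\frac3{32}\Big(1-\frac{\alpha\sqrt k}{GD-\sigma}\Big)^k.\tag{15}$$

Adjoin a variable $y\in[0,D\sqrt\kappa]$ and abbreviate $z=y\sqrt{\kappa/(1-\kappa)}$. Take

$$F(x,y)=h_0(x)+\frac{3z}{\sqrt{1-c}},\qquad f(j,x,y)=G'\big(g_j(x)-z\big),$$

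with starting point $(0,D\sqrt\kappa)$. The constraints have Lipschitz constant $G$. At the starting point $G'z=\sigma$, so (14) holds. The point $(\hat x,0)$ is optimal, has value 0, and lies at distance $D$ from the start.

Choose the $u_j$ as before, orthogonal to the $x$-components of the segments. Lemma 1(a) and $G'\rho>\alpha$ show that the reports are again correct. Lemma 1(b) gives $\delta_k\ge\frac12\ell c^k$.

It remains to estimate $\delta_0$. By (3) and (4), $1-c\ge\alpha'\sqrt k/(G'D')\ge1/k$. Hence (2) yields

$$D'^2\le\ell^2\big(1+2k(1-c)\big)\le3k\ell^2(1-c),$$

and therefore

$$\delta_0=\ell+\frac{3\sigma}{G'\sqrt{1-c}}\le\ell\Big(1+\frac{6\sigma\sqrt k}{GD-\sigma}\Big).$$

Together with (15) and $\frac3{32}>\frac1{11}$ this proves (b). q.e.d.

For $\sigma\le GD/2$ the two estimates of Theorem 4 agree up to absolute constant factors in the number of steps and in the error. A Slater margin thus contributes an algebraic factor, while the superlinear decay is due to the tolerance.

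As in [1], we have counted steps and not the work inside a subproblem. The lower bounds apply to all approximations formed from the revealed functions, and they use a dimension that grows with $k$. The upper bounds are proved for a Hilbert norm and exact approximations. This includes linearization when the objective and the constraints are affine.

[1] E. Blum, W. Oettli: An extension of the method of feasible directions.

[2] G. Zoutendijk: Methods of Feasible Directions. Elsevier, Amsterdam, 1960.

[3] O. Pironneau, E. Polak: Rate of convergence of a class of methods of feasible directions. Memorandum ERL-M301, University of California, Berkeley, 1971.

[4] K. Gruntkowska, H. Li, A. Rane, P. Richtárik: The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002 (2025).

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian: Acceleration with a ball optimization oracle. arXiv:2003.08078 (2020).

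[6] A. S. Nemirovski, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

[7] B. T. Polyak: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. 9 (1969), 14–29.

[8] G. Lan: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Programming 149 (2015), 1–45.

[9] R. D. C. Monteiro, B. F. Svaiter: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23 (2013), 1092–1125.

[10] A. F. Veinott, Jr.: The supporting hyperplane method for unimodal programming. Operations Res. 15 (1967), 147–152.

[11] J. Renegar: "Efficient" subgradient methods for general convex optimization. SIAM J. Optim. 26 (2016), 2649–2676.
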